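# Sharp Hardness Exponents for Offline and Online Bayesian Persuasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender wants to persuade a receiver who has one of $n$ known types. Castiglioni, Celli, Marchesi and Gatti proved that, for every constant $\alpha<1$, it is NP-hard to compute a signaling scheme within additive error $\alpha$ of the optimum. Their instances have three actions and are *single-target*: the sender earns 1 from one action and 0 from the others. We determine how far this hardness extends as a function of $n$.

For single-target instances and constants $\beta,\kappa\in(0,1)$, distinguishing optimum at least $1-n^{-\beta}$ from optimum at most $n^{-\kappa}$ is NP-hard with three actions if $\beta+\kappa<1$. It takes polynomial time if $\beta+\kappa\ge1$. Hence error $1-n^{-1/2+\varepsilon}$ is NP-hard on these instances, while error $1-n^{-1/2}$ is achievable. For general sender's utilities, error $1-n^{-1+\varepsilon}$ is NP-hard with a number of actions depending only on $\varepsilon$, while error $1-1/n$ is achievable. With only two actions, error $1-2^{-(\log n)^{1-\varepsilon}}$ is NP-hard.

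Unless NP = RP, the same limits apply to efficient online learners. We match the single-target exponent under full information, and the general exponent under partial feedback.

## 1 Introduction

In Bayesian persuasion [14], an informed sender commits to a rule for disclosing information in order to influence a receiver's action. The best rule depends on the receiver's payoffs, which the sender may not know. Castiglioni, Celli, Marchesi and Gatti [4] therefore let the sender face a sequence of receivers, whose types are picked by an adversary from a known set of size $n$.

They showed that vanishing regret is possible with unlimited computation. Their Theorem 1 explains why computation is an obstacle. Even for a uniformly random type, and with utilities in $[0,1]$, it is NP-hard to come within any constant $\alpha<1$ of the optimal utility.

That theorem leaves room for much weaker guarantees. If some scheme persuades almost all types, can we efficiently persuade a $1/\log n$ fraction of them, or an $n^{-0.1}$ fraction? Does the theorem survive when the receiver has two actions? We answer these questions.

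**Our contributions.** Theorem 1 gives the exact trade-off between the exponents of the two sides of the gap, for the class of instances used in [4]. Theorem 2 gives the optimal exponent for general instances. Theorem 3 treats two actions. The table lists the resulting additive errors, where $\varepsilon>0$ is any small constant. The number of states is part of the input throughout.

| Instances | Earlier hardness | NP-hard (this paper) | Polynomial time |
|---|---|---|---|
| single-target, 3 actions | every constant $<1$ [4] | $1-n^{-1/2+\varepsilon}$ | $1-n^{-1/2}$ |
| general, $m(\varepsilon)$ actions | every constant $<1$ [4] | $1-n^{-1+\varepsilon}$ | $1-n^{-1}$ |
| single-target, 2 actions | no additive PTAS [9] | $1-2^{-(\log n)^{1-\varepsilon}}$ | $1-n^{-1/2}$ |

Theorem 4 transfers the hardness to online learning. Theorems 5 and 6 give efficient learners that match the first row under full information and the second row under partial feedback.

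**Related works.** The closest results are those of [4] and of Dughmi and Xu [9]. The former rests on the constant-gap hardness of linear equations due to Guruswami and Raghavendra [11]. The latter concerns public signaling to binary-action receivers with an additive objective, which is our two-action problem. It excludes constant multiplicative factors and an additive PTAS.

Other work relaxes persuasiveness [3] or lets the receiver report a type [5]. Bernasconi et al. [2] improve the partial-feedback cumulative regret of [4] to $\tilde O(\sqrt T)$, without a polynomial bound on running time. For linear equations, Feige and Reichman [10] obtain a multiplicative gap $n^{1-\varepsilon}$ under randomized reductions. A multiplicative gap is not enough here, because a large additive gap requires the optimum to be close to 1.

We borrow several ideas:

- The heavy dummy state, and the encoding of an equation by three actions, come from [4].
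- Gap amplification by dispersers follows Umans [17] and Zuckerman [18].
- Exhaustive search within groups of logarithmic size follows Halldórsson [13].
- The offline-to-online argument follows [4, 15].

One of our tools, Lemma 1, is a gap for sparse solutions of linear systems. Strong gaps of this kind are known for minimum distance over arbitrary fields [19], and we do not count the lemma among our contributions. We prove the version we need, which has a 0/1 witness and sparse columns.

## 2 Preliminaries

An instance has a finite set $\Theta$ of states, a full-support prior $\mu$, a set of $m$ actions, and types $k\in[n]$. The receiver's utilities $u^k_\theta(a)$ and the sender's utilities $u^{\mathsf s}_\theta(a)$ are rationals in $[0,1]$. Logarithms are in base 2.

A *signaling scheme* $\phi$ is a finite list of vectors $y\in\mathbb R^\Theta_{\ge0}$, one per signal, that sum to $\mu$. The signal $y$ has probability $|y|:=\sum_\theta y_\theta$ and induces the posterior $\xi=y/|y|$. The receiver best responds to $\xi$ and, as in [4], breaks ties in the sender's favor. Let $u^{\mathsf s}(\phi,k)$ be the sender's expected utility against type $k$, and put

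$$U(\phi):=\frac1n\sum_{k\in[n]}u^{\mathsf s}(\phi,k),\qquad \mathrm{OPT}:=\max_\phi U(\phi).$$

The value $U(\phi)$ is computable in polynomial time. A scheme is *$\alpha$-optimal* if $U(\phi)\ge\mathrm{OPT}-\alpha$.

**Definition 1.** For functions $c$ and $\sigma$ of $n$, $\mathrm{GAP}(c,\sigma)$ is the problem of distinguishing $\mathrm{OPT}\ge c$ from $\mathrm{OPT}\le\sigma$, on instances with $n$ sufficiently large.

**Definition 2.** An instance is *single-target* if, in every state, the sender earns 1 from a fixed action $a_0$ and 0 from all other actions. A type *accepts* a signal if $a_0$ is one of its best responses.

For $S\subseteq[n]$, the signals accepted by all types in $S$ form the convex cone

$$\mathcal C_S:=\Big\{y\ge0:\ \sum_\theta y_\theta\big(u^k_\theta(a_0)-u^k_\theta(a)\big)\ge0\ \text{ for all }k\in S\text{ and all actions }a\Big\}.$$

In reductions we describe the receiver's expected utilities as linear functions of $\xi$ with arbitrary rational coefficients. A common positive affine map brings the coefficients into $[0,1]$ without changing best responses.

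## 3 The online framework

An adversary fixes types $k^1,\dots,k^T$ in advance. In round $t$ the sender chooses $\phi^t$ and faces type $k^t$. Under *full information* the sender then learns $k^t$. Under *partial feedback* the sender, who knows the state and the signal, learns only the receiver's action.

A learner is *efficient* if its running time is polynomial in $T$ and in the size $|I|$ of the instance. For $\rho,\alpha\in[0,1]$, it is *$(\rho,\alpha)$-competitive* if, for some constant $c_0>0$ and every sequence of types,

$$\mathbb E\Big[\frac1T\sum_t u^{\mathsf s}(\phi^t,k^t)\Big]\ \ge\ \rho\,\max_\phi\frac1T\sum_t u^{\mathsf s}(\phi,k^t)-\alpha-\frac{\mathrm{poly}(|I|)}{T^{c_0}}.\tag{1}$$

The case $\rho=1$ is no-$\alpha$-regret with a polynomial convergence rate.

## 4 Hardness thresholds

Our main result is a dichotomy. Its negative half uses the same class of instances as Theorem 1 of [4].

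**Theorem 1.** *Let $\beta,\kappa\in(0,1)$ be rational constants.*

*(i) If $\beta+\kappa<1$, then $\mathrm{GAP}(1-n^{-\beta},n^{-\kappa})$ is NP-hard on single-target instances with three actions.*

*(ii) If $\beta+\kappa\ge1$, it is solvable in polynomial time on single-target instances with any number of actions. In fact, if $\mathrm{OPT}\ge1-n^{-\beta}$ and $n$ is large, a scheme of value at least $\frac1{24}n^{\beta-1}\log n$ can be computed in polynomial time.*

In the reduction, each type checks two things about the posterior. It must vanish on certain states, and it must satisfy one linear equation. If many types accept, the first check forces the posterior to be sparse. For a sparse posterior, the equations of the accepting types then imply an entire linear system, and this system has a sparse nonnegative solution only if a given formula is satisfiable.

Part (ii) uses the convexity of $\mathcal C_S$. When the sender likes several actions, the trade-off disappears.

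**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a constant $m$ such that $\mathrm{GAP}(1,n^{-1+\varepsilon})$ is NP-hard on instances with $m$ actions.*

With two actions, a type checks a single inequality, so a different reduction is needed.

**Theorem 3.** *For every $\varepsilon\in(0,1)$, $\mathrm{GAP}\big(1-2^{-(\log n)^{1-\varepsilon}},\,n^{-1+\varepsilon}\big)$ is NP-hard on single-target instances with two actions.*

All three reductions are deterministic.

**Corollary 1.** *Fix $\varepsilon\in(0,1/2)$. Computing an $\alpha$-optimal scheme is NP-hard for:*

*(a) $\alpha=1-n^{-1/2+\varepsilon}$, on single-target instances with three actions;*

*(b) $\alpha=1-n^{-1+\varepsilon}$, on instances with a suitable constant number $m(\varepsilon)$ of actions;*

*(c) $\alpha=1-2^{-(\log n)^{1-\varepsilon}}$, on single-target instances with two actions.*

*It takes polynomial time for $\alpha=1-n^{-1/2}$ on single-target instances, and for $\alpha=1-1/n$ on all instances.*

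**Theorem 4.** *Fix $\varepsilon\in(0,1/2)$. Unless NP = RP, no efficient learner is $(\rho,\alpha)$-competitive in any of the following cases, even under full information:*

*(a) $(\rho,\alpha)=(1,1-n^{-1/2+\varepsilon})$, on single-target instances with three actions;*

*(b) $\rho-\alpha\ge n^{-1+\varepsilon}$, on instances with $m(\varepsilon)$ actions;*

*(c) $(\rho,\alpha)=(1,1-2^{-(\log n)^{1-\varepsilon}})$ or $(\rho,\alpha)=(n^{-1+\varepsilon},0)$, on single-target instances with two actions.*

## 5 An efficient learner with full information

The exponent in Theorem 4(a) is optimal. Call $S\subseteq[n]$ *feasible* if some $y^S\in\mathcal C_S$ satisfies $y^S\le\mu$ and $|y^S|\ge1/2$. A linear program decides this and finds $y^S$.

**Algorithm 1** (parameter $r\in[n]$). Maintain disjoint feasible blocks of types. One block is *open* and is initially empty. Every other block has exactly $r$ types. In round $t$:

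1. Choose a nonempty block $S$ uniformly at random and play the scheme $(y^S,\mu-y^S)$. If there is no such block, play any scheme.
2. If $k^t$ is in no block, add it to the open block.
3. If the open block is now infeasible, empty it. If it is feasible and has $r$ types, close it and open a new empty block.

**Theorem 5.** *On a single-target instance with full information, suppose the best fixed scheme has average utility $1-\eta$. Then Algorithm 1 is efficient and has expected average utility at least*

$$\frac{1-2r\eta-n/T}{2\lceil n/r\rceil}.$$

*For $r=\lceil\sqrt n\rceil$ it is $\big(1,1-\frac1{4r}\big)$-competitive.*

## 6 An efficient learner with partial feedback

A standard bandit algorithm shows that the exponent in Theorem 4(b) is optimal in both feedback models. It also matches the exponent of the multiplicative bound in Theorem 4(c).

**Theorem 6.** *Under partial feedback there is an efficient learner that is $(\rho,\alpha)$-competitive on all instances whenever $\rho-\alpha\le1/n$. The last term of (1) is $O(\sqrt{n\log n/T})$.*

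## 7 Discussion and open problems

Our results concern what can be guaranteed in polynomial time. They do not change the regret rates available with unlimited computation.

Two cases remain open. We do not know whether Theorem 1(i) holds with two actions, since the distance of the optimum from 1 in Theorem 3 is not polynomially small. We also do not know whether the guarantee of Theorem 5 can be attained efficiently under partial feedback.

## A Tools for the reductions

### A.1 Sparse nonnegative solutions

For a 3-CNF formula $\psi$, let $|\psi|$ be the number of variables plus the number of literal occurrences.

**Lemma 1.** *Fix an integer $C\ge1$. Given $\psi$ and a power of two $s\ge\max\{4,C,|\psi|\}$, one can compute in time $\mathrm{poly}(s)$ a matrix $A$ with entries in $\{0,\pm1\}$ and a distinguished column $0$. Every column has at most $s^{14}$ nonzero entries, and:*

- *if $\psi$ is satisfiable, then $Ax^\star=0$ for a 0/1 vector $x^\star$ with $x^\star_0=1$ and at most $s^{14}$ ones;*
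- *otherwise, every $x\ge0$ with $x_0>0$ and $Ax=0$ has more than $s^C$ nonzero entries.*

*Proof.* We first restate satisfiability. Take one coordinate over $\mathbb F_2$ for each occurrence of a variable.

- A clause gives a set of at most seven vectors. Each records a satisfying assignment of the clause on the clause's coordinates and is zero elsewhere.
- A variable gives a set of two vectors: zero, and the indicator of its occurrences.

Padding with zero coordinates and copies of $\{0\}$ gives sets $S_1,\dots,S_s\subseteq\mathbb F_2^s$. The formula is satisfiable exactly when $0\in S_1+\dots+S_s$.

**Hashing.** Put $q=s^6$, $L=s^C$, $\zeta=s^{-3}$ and $H=\mathbb F_q^C$. Regard the vectors as coefficient lists of polynomials over $\mathbb F_q$ of degree less than $s$. Compute an irreducible polynomial $E$ of degree $s$ over $\mathbb F_q$, which takes deterministic polynomial time in characteristic 2 [16]. For $p\in\mathbb F_q$ define

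$$h_p(z):=\big((z^{s^i}\bmod E)(p)\big)_{i=0}^{C-1}\in H.$$

This map is additive because $s$ is a power of the characteristic, as observed by Cheraghchi [6]. The expansion theorem of Guruswami, Umans and Vadhan [12, Theorem 3.3] states that every set $Z$ of at most $s^C$ polynomials of degree less than $s$ satisfies

$$\sum_{p\in\mathbb F_q}|h_p(Z)|\ \ge\ \big(q-(s-1)^2C\big)|Z|.\tag{2}$$

Since $C\le s$, the right side is at least $(1-\zeta)q|Z|$.

Consequently, every distribution $\pi$ on at most $L$ such polynomials has *decoders* $D^p:H\to\operatorname{supp}\pi$ with

$$\Pr_{p,\ z\sim\pi}\big[D^p(h_p(z))\ne z\big]\le\zeta,\tag{3}$$

where $p$ is uniform and independent of $z$. To see this, order the support by decreasing probability, and let $D^p$ return the first preimage if there is one. Exactly $|h_p(Z)|$ elements of an initial segment $Z$ are decoded correctly. By (2), the error is at most $\zeta$ under the uniform distribution on any initial segment. Finally, $\pi$ is a mixture of such uniform distributions.

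**Reduction.** Write $h_{pp'}(z)=(h_p(z),h_{p'}(z))$, and write $f_*\pi$ for the image of a measure $\pi$ under $f$. Take a complete binary tree with leaves $1,\dots,s$. The unknowns are $x_0$ and the point masses of the following measures:

- a measure $\pi_i$ on $S_i$, for each leaf $i$;
- a measure $Y_u^p$ on pairs $(b,c)\in H^2$, for each internal node $u$ and each $p\in\mathbb F_q$;
- a measure $Y_u^{pp'}$ on tuples $(b,c,b',c')\in H^4$, for each internal node $u$ and all $p,p'\in\mathbb F_q$.

As abbreviations, let $X_i^{pp'}=(h_{pp'})_*\pi_i$ for a leaf $i$. For an internal node $u$, let $X_u^{pp'}$ be the image of $Y_u^{pp'}$ under $(b,c,b',c')\mapsto(b+c,b'+c')$. The system $Ax=0$ consists of these equations:

1. Each $\pi_i$ has total mass $x_0$.
2. The $(b,c)$-marginal of $Y_u^{pp'}$ is $Y_u^p$, and its $(b',c')$-marginal is $Y_u^{p'}$.
3. If $u$ has children $v,w$, the $(b,b')$-marginal of $Y_u^{pp'}$ is $X_v^{pp'}$, and its $(c,c')$-marginal is $X_w^{pp'}$.
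4. $Y^p_{\rm root}(b,c)=0$ whenever $b+c\ne0$.

The system has size $s^{O(C)}$. Each unknown occurs in at most $q^2+1\le s^{14}$ equations.

**Completeness.** Suppose $z_i\in S_i$ sum to zero. Let $z_u$ be the sum of the $z_i$ over the leaves below $u$. Set $x_0=1$, and let $\pi_i$ be the unit mass at $z_i$. If $u$ has children $v,w$, let $Y_u^{pp'}$ be the unit mass at $(h_p(z_v),h_p(z_w),h_{p'}(z_v),h_{p'}(z_w))$, and let $Y_u^p$ be its first marginal. All equations hold by additivity. The number of ones is $1+s+(s-1)(q+q^2)\le s^{14}$.

**Soundness.** Let $x\ge0$ be a solution with $x_0>0$ and at most $L$ nonzero entries. Scale it so that $x_0=1$. By items 1–3, all the measures are then probability distributions. Let $S_u$ be the sum of the sets $S_i$ below $u$, and let $\|\cdot\|$ denote total variation distance.

Define $e_0=0$ and $e_{j+1}=4e_j+8\zeta$. We claim that each node $u$ of height $j$ has a distribution $\pi_u$ on at most $L$ elements of $S_u$ with

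$$\mathbb E_{p,p'}\big\|X_u^{pp'}-(h_{pp'})_*\pi_u\big\|\le e_j,\tag{4}$$

where $p,p'$ are independent and uniform. For leaves this holds by definition.

Let $u$ have children $v,w$ of height $j$, and let $D_v^p,D_w^p$ be decoders for $\pi_v,\pi_w$. Draw $p,p'$, and then draw $(b,c,b',c')\sim Y_u^{pp'}$. Consider the event that some $z$ satisfies

$$(b,b')=h_{pp'}(z)\quad\text{and}\quad D_v^p(b)=D_v^{p'}(b')=z.$$

If $(b,b')$ had law $(h_{pp'})_*\pi_v$, this event would fail with probability at most $2\zeta$, by (3). Its actual law is $X_v^{pp'}$, so by (4) the event fails with probability at most $e_j+2\zeta$. The same holds for $(c,c')$ and $w$.

Put $\tau=2e_j+4\zeta$ and

$$Z=D_v^p(b)+D_w^p(c),\qquad Z'=D_v^{p'}(b')+D_w^{p'}(c').$$

With probability at least $1-\tau$ both events hold. In that case $Z=Z'$ and $(b+c,b'+c')=h_{pp'}(Z)$.

By item 2, the law $\pi^p$ of $Z$ given $(p,p')$ depends only on $p$, and the law of $Z'$ is $\pi^{p'}$. Moreover, $\pi^p$ is an image of $Y_u^p$, so it is supported on at most $L$ elements of $S_u$. The coupling gives

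$$\mathbb E\|\pi^p-\pi^{p'}\|\le\tau,\qquad \mathbb E\big\|X_u^{pp'}-(h_{pp'})_*\pi^p\big\|\le\tau.$$

Choose $p^\star$ with $\mathbb E_p\|\pi^p-\pi^{p^\star}\|\le\tau$, and set $\pi_u=\pi^{p^\star}$. Taking images does not increase total variation. So (4) holds at $u$ with error $2\tau=e_{j+1}$, which proves the claim.

At the root the error is at most $3\cdot4^{\log s}\zeta=3/s$. By items 2 and 4, $X_{\rm root}^{pp'}$ is the unit mass at $(0,0)$. Therefore $\Pr_{p,\,z\sim\pi_{\rm root}}[h_p(z)\ne0]\le3/4$.

The first coordinate of $h_p(z)$ is $z(p)$, so every $z\ne0$ has $\Pr_p[h_p(z)\ne0]\ge1-s/q>3/4$. Hence $0$ lies in the support of $\pi_{\rm root}$, and $\psi$ is satisfiable. □

### A.2 Few equations test a sparse vector

The next fact is standard in sparse recovery.

**Lemma 2.** *Given $n$ and $R$, one can compute in time $\mathrm{poly}(n,R)$ an integer $n\times R$ matrix $W$ with the following property. If $e\in\mathbb R^R$ has at most $r$ nonzero entries and $We$ has at least $r$ zero entries, then $e=0$.*

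*Proof.* Take a prime $P$ with $n+R<P\le2(n+R)$. Let $W_{ki}\in[P-1]$ be the inverse of $k+i$ modulo $P$. Every square submatrix is a Cauchy matrix modulo $P$, so its determinant is a nonzero integer. If $e\neq0$, the support of $e$ and equally many rows on which $We$ vanishes would give a singular submatrix. □

### A.3 Colorings

**Lemma 3.** *For each $\varepsilon\in(0,1]$ there is a constant $c_\varepsilon\ge1$ with the following property. Given a nonempty finite set $X$, a power of two $M\ge2$ and $\gamma\in(0,1/2]$, one can compute sets of colors $\Gamma(x)\subseteq\mathbb Z_M$, for $x\in X$, in time $\mathrm{poly}(|X|,M,1/\gamma)$. With $\Delta=(\gamma^{-1}\log(|X|M))^{c_\varepsilon}$:*

1. *every element has at most $\Delta$ colors;*
2. *every color belongs to at most $\Delta|X|/M$ elements;*
3. *any $2M^{1+\varepsilon}$ or more elements together have at least $(1-\gamma)M$ colors.*

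*Proof.* We use [12, Theorem 1.5]. For every constant $\lambda>0$, every input length $j$, and every $h\le j$, it gives a polynomial-time function with a seed of $O(\log(j/\gamma))$ bits and at least $(1-\lambda)h$ output bits. For a uniform seed and any input distribution of min-entropy at least $h$, the output is within $\gamma/2$ of uniform.

Take $\lambda=\varepsilon/(1+\varepsilon)$, $h=\lceil(1+\varepsilon)\log M\rceil$ and $j=\lceil\log|X|\rceil+h$. Encode $X$ by $j$-bit strings and truncate outputs to $\log M$ bits. Let $\Gamma(x)$ be the set of outputs on $x$ over all $D$ seeds.

Any $2M^{1+\varepsilon}\ge2^h$ elements have at least $(1-\gamma/2)M$ colors. Now delete every color that belongs to more than $2D|X|/(\gamma M)$ elements. At most $\gamma M/2$ colors are deleted. Choose $c_\varepsilon$ so that $\Delta\ge2D/\gamma$. □

## B Proofs omitted from Section 4

We may take $\varepsilon$ rational. In every reduction we assume that $s$, and hence $n$, exceeds a large constant. The prior always gives mass $1-1/n$ to a state $\theta_0$ and is uniform on the other states. In particular, signals whose posterior has $\xi_{\theta_0}=0$ have total probability at most $1/n$.

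### B.1 Proof of Theorem 1(i)

**Reduction.** Put $\varepsilon=(1-\beta-\kappa)/4$ and $C=\lceil28/\varepsilon\rceil$. Apply Lemma 1 to a formula $\psi$ to obtain $A$. Set

$$n=s^C,\qquad B=s^{14}\le n^{\varepsilon/2}.$$

Let $M$ be the least power of two that is at least $n^{\beta+\varepsilon}$. Put $K=\lceil2M^{1+\varepsilon}\rceil$, so that $K\le9n^{\beta+2\varepsilon}\le n$.

The states are the columns of $A$, and $\theta_0$ is column $0$. For a posterior $\xi$, let $x(\xi)_\theta=\xi_\theta/\mu_\theta$. Take $W$ from Lemma 2, with $R$ the number of rows of $A$.

Apply Lemma 3 with parameters $\varepsilon$, $M$ and $\gamma=1/3$, once to the states and once to the types. Both applications satisfy the lemma with a common $\Delta=(\log n)^{O(1)}$. Type $k$ *forbids* state $\theta$ if they share a color. Let $F_k$ be the set of states it forbids. Its expected utilities are

$$a_0:\ -\xi(F_k),\qquad a_1:\ \big(WA\,x(\xi)\big)_k,\qquad a_2:\ -\big(WA\,x(\xi)\big)_k.$$

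The target is $a_0$. The first utility is at most 0, and the larger of the other two is at least 0. Thus

$$k\text{ accepts }\xi\iff \xi(F_k)=0\ \text{ and }\ \big(WA\,x(\xi)\big)_k=0.\tag{5}$$

**Completeness.** Let $x^\star$ be the witness of Lemma 1. Send one signal on the support of $x^\star$ and another signal elsewhere. The first has probability at least $1-1/n$. Its posterior has $x(\xi)$ proportional to $x^\star$, so every type's equation holds.

The support of $x^\star$ has at most $B\Delta$ colors, and each color belongs to at most $\Delta n/M$ types. All other types accept. Therefore

$$\mathrm{OPT}\ \ge\ 1-\frac1n-\frac{B\Delta^2}{M}\ \ge\ 1-n^{-\beta}.$$

**Soundness.** Let $\psi$ be unsatisfiable. Suppose that at least $BK$ types accept a posterior with $\xi_{\theta_0}>0$.

These types have at least $2M/3$ colors. By (5), no state in the support of $\xi$ has any of them. Since any $K$ states have at least $2M/3$ colors, the support has fewer than $K$ states.

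Hence $A\,x(\xi)$ has at most $BK$ nonzero entries. By (5) and Lemma 2, $A\,x(\xi)=0$. This contradicts Lemma 1, because $K\le s^C$. So

$$\mathrm{OPT}\ \le\ \frac{1+BK}{n}\ \le\ 10\,n^{\beta+5\varepsilon/2-1}\ \le\ n^{-\kappa},$$

where the last step uses $1-\kappa=\beta+4\varepsilon$. □

### B.2 Proof of Theorem 1(ii)

Put $\eta=n^{-\beta}$, $j=\lceil\log n\rceil$ and $G=\lceil4\eta n/j\rceil$. Form $Gj$ disjoint blocks of $r=\lfloor n/(Gj)\rfloor$ types each, and arrange them in $G$ groups of $j$ blocks. For large $n$ we have $4\eta n\le Gj\le5\eta n$ and $r\ge1/(6\eta)$.

Let $\mathcal F$ consist of all unions of blocks from a single group. Then $|\mathcal F|\le G2^j$ is polynomial. Solve the linear program

$$\max\ \sum_{S\in\mathcal F}\frac{|S|}{n}\,|y^S|\qquad\text{s.t.}\qquad y^S\in\mathcal C_S\ \ (S\in\mathcal F),\qquad\sum_{S\in\mathcal F}y^S\le\mu.\tag{6}$$

The signals $y^S$, together with one signal for the remaining mass, form a scheme whose value is at least the objective.

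Suppose $\mathrm{OPT}\ge1-\eta$, and take an optimal scheme. By Markov's inequality, with probability at least $1/2$ its signal is rejected by at most $2\eta n\le Gj/2$ types. For such a signal, some group has at least $j/2$ blocks in which every type accepts. Assign the signal to the union $S$ of those blocks.

Let $y^S$ be the sum of the signals assigned to $S$. This is feasible for (6), because $\mathcal C_S$ is a convex cone. Its objective is at least

$$\frac12\cdot\frac{jr}{2n}\ \ge\ \frac{\log n}{24\,\eta n}.$$

If $\beta+\kappa\ge1$, this exceeds $n^{-\kappa}$ for large $n$. Comparing the value of (6) with $n^{-\kappa}$ therefore decides the gap problem. □

### B.3 Proof of Theorem 2

**Reduction.** Put $\lambda=\varepsilon/4$, $g=\lceil2/\lambda\rceil+1$ and $C=\lceil56/\lambda\rceil$. Take $A$, $W$, $n=s^C$ and $B=s^{14}\le n^{\lambda/4}$ as in Appendix B.1. Let $M$ be the least power of two that is at least $n^\lambda$, and put $K=2M^2$. Color the columns of $A$ and the types by Lemma 3, with its parameter $\varepsilon$ equal to 1 and $\gamma=1/3$. Again $\Delta=(\log n)^{O(1)}$.

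The states are $\theta_0$ and the triples $(i,z,v)$, where $i\in[g]$, $z\in\mathbb Z_M$, and $v$ is a column other than $0$. For a posterior $\xi$ and $i\in[g]$, define a vector $x^i$ by

$$x^i_0=\frac{\xi_{\theta_0}}{\mu_{\theta_0}},\qquad x^i_v=\sum_{z\in\mathbb Z_M}\frac{\xi_{(i,z,v)}}{\mu_{(i,z,v)}}.$$

Let $F_k^i$ be the set of states $(i,z,v)$ for which the shifted set $\Gamma(v)+z$ meets $\Gamma(k)$.

The action set is $\{a_0,a_1,a_2\}^g$, so $m=3^g$. The receiver's utility is a sum over coordinates. In coordinate $i$, type $k$ gets $-\xi(F_k^i)$ from $a_0$, $(WAx^i)_k$ from $a_1$, and $-(WAx^i)_k$ from $a_2$. As in (5), $a_0$ is optimal in coordinate $i$ exactly when $\xi(F_k^i)=0$ and $(WAx^i)_k=0$.

The sender earns 1 if the state is not $\theta_0$ or some coordinate of the action is $a_0$. Otherwise the sender earns 0.

**Completeness.** Choose shifts $z_1,\dots,z_g$ independently and uniformly. Send one signal on $\theta_0$ and on the states $(i,z_i,v)$ with $x^\star_v=1$. Send another signal elsewhere. Under the first signal, every $x^i$ is proportional to $x^\star$.

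Fix a type $k$. At most $B\Delta^2$ values of $z_i$ give $\xi(F_k^i)>0$. The probability that this happens in all $g$ coordinates is at most

$$(B\Delta^2/M)^g\le n^{-\lambda g/2}<1/n.$$

So for some choice of shifts, every type has a coordinate in which $a_0$ is optimal. The first signal then earns 1. The second is never sent in $\theta_0$, so it also earns 1. Thus $\mathrm{OPT}=1$.

**Soundness.** Let $\psi$ be unsatisfiable and let $\xi_{\theta_0}>0$. Suppose that $a_0$ is optimal in coordinate $i$ for at least $BMK$ types. These types have at least $2M/3$ colors.

For each fixed $z$, fewer than $K$ columns $v$ have $\xi_{(i,z,v)}>0$. Otherwise their shifted colors would also number at least $2M/3$, and one of the types would have $\xi(F_k^i)>0$.

Thus $x^i$ has at most $MK\le n$ nonzero entries, and $Ax^i$ has at most $BMK$. Lemma 2 gives $Ax^i=0$, which contradicts Lemma 1. Summing over coordinates,

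$$\mathrm{OPT}\le\frac{1+gBMK}{n}=O\big(n^{13\lambda/4-1}\big),$$

which is at most $n^{-1+\varepsilon}$ for large $n$. □

### B.4 Proof of Theorem 3

We use two published results.

**Theorem 7** (Dinur, Fischer, Kindler, Raz and Safra [7]; see [8, Theorem 1.5])**.** *Fix $\lambda\in(0,1)$ and let $\delta=2^{-(\log s)^{1-\lambda}}$. A formula of size $s$ can be mapped in polynomial time to a list of constraints, each on at most $q=O(1/\lambda)$ variables over an alphabet $\Sigma$ of size $\delta^{-O(1)}$. If the formula is satisfiable, some assignment satisfies all constraints. Otherwise, no assignment satisfies more than a $\delta$ fraction.*

The constraints correspond to the random strings of a verifier. By adding unused coins, we may assume their number $N$ is a power of two with $s\le N\le\mathrm{poly}(s)$.

**Theorem 8** (Zuckerman [18, Theorem 1.9])**.** *Fix $\lambda>0$. For $n$ a power of two and $\gamma=\gamma(n)\in[1/n,1/2]$, one can construct in polynomial time a bipartite graph with $n$ left vertices, left degree $O(\log n/\log(1/\gamma))$, and right side $\{0,1\}^{\Omega(\log n)}$. In this graph, any $n^\lambda$ left vertices are adjacent to at least a $\gamma$ fraction of the right side.*

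Truncating the strings on the right preserves this property.

**Reduction.** Apply Theorem 7 with $\lambda=\varepsilon/2$. Let $c_1$ be the constant of Lemma 3 for parameter 1. Obtain $\ell$ and $\gamma$ by rounding $\delta^{-1/(2q)}$ and $\delta^{1/(8qc_1)}$, respectively, down to powers of two. Embed $\Sigma$ in a field $\mathbb F$ of characteristic 2 with $\ell\le|\mathbb F|\le\delta^{-O(1)}$. Fix a set $P\subseteq\mathbb F$ of size $|\mathbb F|/\ell$.

Let $n=N^C$ for a large integer constant $C$, and put $K=\lceil n^{\varepsilon/2}\rceil$. Theorem 8 assigns to each type $k$ a set $Q_k$ of $O(\log n/\log(1/\gamma))$ constraints, such that any $K$ types together receive at least $\gamma N$ constraints.

Let $\Omega_k$ be the set of assignments to the variables of $Q_k$ that satisfy all of $Q_k$. Since $\log|\Sigma|=O(\log(1/\gamma))$, there are only $|\Sigma|^{q|Q_k|}=n^{O(1)}$ assignments to try. Put $V=\max_k|\Omega_k|$. If some $\Omega_k$ is empty, the formula is unsatisfiable, and we output an instance in which $a_1$ strictly dominates $a_0$.

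A *color* is a triple $(c,y,z)$, where $c$ is a constraint and $y,z\in\mathbb F$. There are $M=N|\mathbb F|^2$ colors, and $2M^2\le K$ for large $C$. A color *hits* a partial assignment $\omega$ if $y\,\omega(v)+z\in P$ for some variable $v$ of $c$ on which $\omega$ is defined.

Color the types by Lemma 3, with parameter 1 and error $\gamma/8$. Then any $K$ types have all but $\gamma M/8$ of the colors, and $\Delta\le(\log n)^{O(1)}\delta^{-1/(8q)}$.

The states are $\theta_0$ and the pairs $(k,\omega)$ with $\omega\in\Omega_k$. Let $\nu$ be the prior mass of each pair. Type $k$ *forbids* $(k',\omega)$ if one of the colors of $k$ hits $\omega$. Action $a_1$ always gives utility 0. The target action $a_0$ gives type $k$:

- $-\nu$ in state $\theta_0$;
- $-V$ in every state that it forbids;
- $1$ in each of its own states $(k,\omega)$ that it does not forbid;
- $0$ in all other states.

**Completeness.** Let $\omega^\star$ satisfy all constraints, and let $\omega^\star_k\in\Omega_k$ be its restrictions. Send one signal on $\theta_0$ and the states $(k,\omega_k^\star)$, and another signal elsewhere.

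A type with no color hitting $\omega^\star$ accepts the first signal, because its unnormalized utility from $a_0$ is $\nu-\nu\mu_{\theta_0}>0$. At most a $q/\ell$ fraction of the colors hit $\omega^\star$. So at most a $q\Delta/\ell\le\delta^{1/(4q)}$ fraction of the types have such a color. Since $\log n=O(\log s)$,

$$\mathrm{OPT}\ \ge\ 1-\frac1n-\delta^{1/(4q)}\ \ge\ 1-2^{-(\log n)^{1-\varepsilon}}.$$

**Soundness.** Let the formula be unsatisfiable and let $\xi_{\theta_0}>0$. For each type $k$, let $(k,\omega_k)$ be its own state of largest posterior mass, and let $w_k$ be that mass. Write $F_k$ for the set of states that $k$ forbids. If $k$ accepts, then

$$0\le-\nu\xi_{\theta_0}+Vw_k-V\xi(F_k).$$

So every state forbidden by an accepting type $k$ has mass less than $w_k$.

Suppose that at least $2K$ types accept. Let $J_1$ consist of $K$ of them with the largest $w_k$, and let $J_2$ consist of $K$ others. Then

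$$\text{no type in }J_2\text{ forbids a state }(k,\omega_k)\text{ with }k\in J_1.\tag{7}$$

For a variable $v$, let $\Lambda_v$ be the set of values given to $v$ by the assignments $\omega_k$ with $k\in J_1$. At least $\gamma N$ constraints lie in $\bigcup_{k\in J_1}Q_k$. Each of them can be satisfied using values from these lists. Call such a constraint *light* if all its lists have size less than $\ell$.

Give each variable an independent uniform value from its list, or an arbitrary value if the list is empty. A light constraint is satisfied with probability at least $\ell^{-q}\ge\sqrt\delta$. By Theorem 7, at most $\sqrt\delta N\le\gamma N/2$ constraints are light. Hence at least $\gamma N/2$ constraints contain a variable $v$ with $|\Lambda_v|\ge\ell$.

Fix such a constraint and $\ell$ distinct values $b\in\Lambda_v$. For uniform $y,z$, the events $yb+z\in P$ have probability $1/\ell$ and are pairwise independent. Their union has probability at least $1-\binom\ell2\ell^{-2}\ge1/2$.

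Therefore at least $\gamma M/4$ colors hit some $\omega_k$ with $k\in J_1$. The types in $J_2$ miss at most $\gamma M/8$ colors, which contradicts (7). We conclude that $\mathrm{OPT}\le(1+2K)/n\le n^{-1+\varepsilon}$. □

### B.5 Proofs of Corollary 1 and Theorem 4

For case (a), use Theorem 1(i) with $\beta=\kappa=(1-\varepsilon)/2$. For cases (b) and (c), use Theorems 2 and 3 with $\varepsilon/2$ in place of $\varepsilon$. In each case we obtain an NP-hard problem $\mathrm{GAP}(c,\sigma)$ such that, for large $n$,

$$\rho c-\alpha\ \ge\ \sigma+1/n.\tag{8}$$

In Corollary 1 we take $\rho=1$.

*Proof of Corollary 1.* By (8), evaluating an $\alpha$-optimal scheme decides the gap problem.

For the single-target algorithm, use Theorem 1(ii) with $\beta=1/2$. If $\mathrm{OPT}\ge1-n^{-1/2}$ and $n$ is large, its scheme has value at least $n^{-1/2}$. If $\mathrm{OPT}<1-n^{-1/2}$, every scheme is $(1-n^{-1/2})$-optimal. For bounded $n$, program (6) with $\mathcal F=2^{[n]}$ finds an optimal scheme.

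For general instances, compute a scheme $\phi_k$ that is optimal against type $k$ alone. This is the usual linear program with one signal per recommended action. Then

$$\mathrm{OPT}\le\max_k u^{\mathsf s}(\phi_k,k)\le n\max_kU(\phi_k).$$

Since $\mathrm{OPT}\le1$, the best $\phi_k$ is $(1-1/n)$-optimal. □

*Proof of Theorem 4.* Given such a learner, choose $T=\mathrm{poly}(|I|)$ so that the last term of (1) is at most $1/(2n)$. Run the learner on independent uniform types. Answer "yes" if some $\phi^t$ has $U(\phi^t)>\sigma$. This never happens when $\mathrm{OPT}\le\sigma$.

Suppose $\mathrm{OPT}\ge c$. The expected maximum in (1) is then at least $c$. Since $\phi^t$ is independent of $k^t$, (1) and (8) give

$$\mathbb E\Big[\frac1T\sum_tU(\phi^t)\Big]\ge\sigma+\frac1{2n}.$$

Utilities are at most 1, so we answer "yes" with probability at least $1/(2n)$. Repeating $O(n)$ times puts SAT in RP. □

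## C Proofs omitted from Sections 5 and 6

### C.1 Proof of Theorem 5

Each round solves at most one linear program, so the algorithm is efficient.

Let $\phi^\star$ be the best fixed scheme, and let $f_k=1-u^{\mathsf s}(\phi^\star,k)$ be the probability that type $k$ rejects its signal. Then $\sum_tf_{k^t}=\eta T$.

Suppose $\sum_{k\in S}f_k\le1/2$. The signals of $\phi^\star$ accepted by all of $S$ then have total probability at least $1/2$, and their sum shows that $S$ is feasible. Hence every block that is emptied has $\sum_{k\in S}f_k>1/2$.

Charge an emptied block to the rounds in which its members were added. Different emptied blocks are charged to disjoint sets of rounds. So a block is emptied at most $2\eta T$ times, and each time at most $r$ types are removed.

Call round $t$ a *miss* if $k^t$ is in no block at its start. Every miss adds one type, and at most $n$ types remain at the end. Thus there are at most $n+2r\eta T$ misses.

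There are never more than $\lceil n/r\rceil$ nonempty blocks. In a round that is not a miss, the block of $k^t$ is therefore chosen with probability at least $1/\lceil n/r\rceil$, and its scheme earns at least $1/2$. This proves the bound.

Now let $r=\lceil\sqrt n\rceil$, so that $\lceil n/r\rceil\le r$, and put $\alpha=1-1/(4r)$. If $\eta\ge1/(4r)$, then $1-\eta-\alpha\le0$ and (1) holds trivially. Otherwise the expected average utility is at least $1/(4r)-n/T\ge1-\eta-\alpha-n/T$. □

### C.2 Proof of Theorem 6

Compute the schemes $\phi_1,\dots,\phi_n$ of Appendix B.5. Run Exp3 [1] on these $n$ arms, with the sender's realized payoff as the reward. The sender can compute this payoff from the state and the observed action.

For any fixed table of rewards in $[0,1]$, Exp3 has expected cumulative regret $O(\sqrt{nT\log n})$. The bound applies here because all states and signals can be drawn in advance.

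Let $T_k$ be the number of rounds with type $k$. For every scheme $\phi$,

$$\sum_tu^{\mathsf s}(\phi,k^t)\ \le\ \sum_kT_k\,u^{\mathsf s}(\phi_k,k)\ \le\ n\max_k\sum_tu^{\mathsf s}(\phi_k,k^t).$$

If the best fixed scheme has average utility $v\le1$, the learner's expected average is therefore at least $v/n-O(\sqrt{n\log n/T})$. Finally, $\rho v-\alpha\le(\rho-\alpha)v\le v/n$. □
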